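# A ONE-VARIABLE PROOF OF YAKUBOVICH'S S-LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $q$ be real quadratic functions, with $q$ positive somewhere. Yakubovich's s-Lemma states that the implication $q(x)\ge0\Rightarrow f(x)\ge0$ holds exactly when $f-\xi q$ is nonnegative for some constant $\xi\ge0$. We derive this from one substitution in a univariate quadratic, followed by taking an infimum. The proof treats inhomogeneous functions directly, uses no convexity, separation or duality theorem, and is valid in every real vector space.

**Key words.** s-Lemma, quadratic functions, copositivity.

## 1. Introduction

The s-Lemma of Yakubovich [12] describes when one quadratic inequality is a consequence of another. We say that $f$ is *copositive* with $q$ if $f$ is nonnegative at every point where $q$ is nonnegative.

**Theorem 1.1 (s-Lemma, [12]).** *Suppose that $f,q:\mathbb R^n\to\mathbb R$ are quadratic and that $q(\bar x)>0$ at some point $\bar x$. Then $f$ is copositive with $q$ precisely when $f\ge\xi q$ on $\mathbb R^n$ for some constant $\xi\ge0$.*

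The survey of Pólik and Terlaky [9] presents three routes to this theorem. Yakubovich's combines a separating line with the theorem of Dines [2] that two quadratic forms have a convex joint range. The route of Ben-Tal and Nemirovski [1] and of Sturm and Zhang [10] uses duality for positive semidefinite matrices and then recovers a vector from a matrix. The third rests on Yuan's lemma [13] about the maximum of two forms. All three work with homogeneous forms, so a further argument is needed to carry the hypothesis over to the points at infinity; see [7, §1.2] for its details. Hauser [4, 5] instead develops a weak form of convexity for plane sets and applies cone duality, while Tuy and Tuan [11] use a topological minimax theorem.

The closest earlier work is the theorem of Krein and Šmul'jan [8]; see also [3, Theorem 1.1]. For homogeneous forms $f,q$, with $q$ indefinite and $f\ge0$ on the zeros of $q$, it gives

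$$
\frac{f(y)}{q(y)}\le\frac{f(x)}{q(x)}\qquad\text{whenever } q(y)<0<q(x), \tag{1.1}
$$

and finds a multiplier between the two families of quotients. The usual proof of (1.1) locates two independent zeros of $q$ in the span of $x$ and $y$, expands both forms at both zeros, and eliminates the cross terms, as in [3, proof of Theorem 2.4]. This is the most economical earlier route known to us, but it too needs the extra argument at infinity. Indeed, the Krein–Šmul'jan theorem is false for inhomogeneous functions, as $q(t)=t$, $f(t)=-t^2$ shows.

In this paper we obtain (1.1) directly under the hypotheses of Theorem 1.1 when $f$ is copositive with $q$. A single substitution replaces both the elimination and the argument at infinity. It needs only one zero of $q$, and it has no separate case for lines on which $q$ is affine. The passage from (1.1) to a multiplier is the classical one just described, and restriction to the line through two points also occurs in [4]. Our contribution is the use of the substitution to join these two steps, which we have not seen elsewhere. The complete proof consists of Lemma 2.1, Lemma 3.1 and one paragraph in Section 4, and it depends on no cited result.

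Throughout, *quadratic* means of degree at most two, so affine and constant functions are included. Inequalities between functions are understood pointwise.

## 2. Quadratics on a Line

We begin with functions of one variable.

**Lemma 2.1.** *Let $F,Q:\mathbb R\to\mathbb R$ be quadratic. If $Q$ takes both positive and negative values and $F$ is copositive with $Q$, then $F\ge\beta Q$ for some $\beta\in\mathbb R$.*

**Proof.** Move the origin to a zero of $Q$. Then $Q(t)=at^2+bt$, and $b\ne0$ because $Q$ takes both signs. As $t$ ranges over the nonzero reals,

$$
r:=\frac{Q(t)}{t^2}=a+\frac bt
$$

takes every real value except $a$. Now $F(t)/t^2$ is quadratic in $1/t=(r-a)/b$, hence in $r$, say

$$
\frac{F(t)}{t^2}=\alpha+\beta r+\gamma r^2. \tag{2.1}
$$

By copositivity, the right-hand side is nonnegative for all positive $r\ne a$. Letting $r\downarrow0$ gives $\alpha\ge0$, and letting $r\to+\infty$ gives $\gamma\ge0$. Therefore $F(t)\ge\beta rt^2=\beta Q(t)$ for every $t\ne0$. Finally, $F(0)\ge0=\beta Q(0)$ by copositivity. $\square$

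Clearing denominators in (2.1) shows what the substitution has produced:

$$
F(t)-\beta Q(t)=\alpha t^2+\gamma(at+b)^2 .
$$

The remainder is a nonnegative combination of the squares of the two factors of $Q$. This is an affine version of the familiar choice of coordinates in which an indefinite binary form becomes a product.

## 3. A Two-Point Criterion of Farkas Type

The next lemma is the classical choice of multiplier from the Krein–Šmul'jan theorem. It holds for arbitrary functions.

**Lemma 3.1.** *Let $f,q$ be real functions on a set $X$, with $f$ copositive with $q$ and $q(\bar x)>0$ for some $\bar x\in X$. If (1.1) holds, then $f\ge\xi q$ on $X$ for some $\xi\ge0$.*

**Proof.** Put

$$
\xi:=\inf\{f(x)/q(x):\ x\in X,\ q(x)>0\}.
$$

This is the infimum of a nonempty set of nonnegative numbers, so $0\le\xi<\infty$. The inequality $f(y)\ge\xi q(y)$ holds by the definition of $\xi$ if $q(y)>0$, and by copositivity if $q(y)=0$. If $q(y)<0$, then (1.1) gives $f(y)/q(y)\le\xi$, and multiplying by $q(y)$ yields the same inequality. $\square$

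**Remark 3.2.** Although we do not need it, Hauser's Farkas type theorem [4, Theorem 3.3] also follows from Lemma 3.1. Write $f,q$ for its two functionals and $X$ for its set $C$. Its spherical convexity hypothesis says that the closure $K$ of $\{\tau(f(x),q(x)):\tau\ge0,\ x\in X\}$ is a convex cone in $\mathbb R^2$. If $f$ is copositive with $q$, then $K$ misses the open quadrant $\{(u,v):u<0<v\}$. For $q(y)<0<q(x)$ and $\varepsilon>0$, the point

$$
q(x)\,\bigl(f(y),q(y)\bigr)+(\varepsilon-q(y))\,\bigl(f(x),q(x)\bigr)\in K
$$

has second coordinate $\varepsilon q(x)>0$, so its first coordinate is nonnegative. Letting $\varepsilon\downarrow0$ gives $q(x)f(y)\ge q(y)f(x)$, which is (1.1).

## 4. A Short Proof of the s-Lemma

We now restate Theorem 1.1 and prove it.

**Theorem 4.1.** *Suppose that $f,q:\mathbb R^n\to\mathbb R$ are quadratic and that $q(\bar x)>0$ at some point $\bar x$. Then $f$ is copositive with $q$ precisely when $f\ge\xi q$ on $\mathbb R^n$ for some constant $\xi\ge0$.*

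**Proof.** If $f\ge\xi q$ with $\xi\ge0$, then $f\ge0$ wherever $q\ge0$. Conversely, let $f$ be copositive with $q$, and let $q(y)<0<q(x)$. Lemma 2.1 applies to $F(t)=f(y+t(x-y))$ and $Q(t)=q(y+t(x-y))$. Evaluating $F\ge\beta Q$ at $t=0$ and $t=1$ gives

$$
\frac{f(y)}{q(y)}\le\beta\le\frac{f(x)}{q(x)} .
$$

Thus (1.1) holds, and Lemma 3.1 supplies $\xi$. $\square$

The dimension played no part in the argument, so the infinite-dimensional theorem requires no additional construction.

**Theorem 4.2.** *Let $V$ be a real vector space, and let $f,q:V\to\mathbb R$ be such that $t\mapsto f(y+td)$ and $t\mapsto q(y+td)$ are quadratic for all $y,d\in V$. Suppose that $q(\bar x)>0$ for some $\bar x\in V$. Then $f$ is copositive with $q$ precisely when $f\ge\xi q$ on $V$ for some constant $\xi\ge0$.*

**Proof.** The functions $F$ and $Q$ in the proof of Theorem 4.1 are quadratic by assumption, so that proof applies word for word. $\square$

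In particular, Theorem 4.2 covers functions $x\mapsto c+2\langle v,x\rangle+\langle x,Mx\rangle$ on a real Hilbert space, with $M$ bounded and self-adjoint. This case is [4, Theorem 4.2].
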